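# The Price of a Wrong Link: Exact Regret of Generalized Linear Algorithms in Single Index Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Single index bandits were introduced because a generalized linear bandit algorithm may be given the wrong link function. We determine how much regret the wrong link causes. Our results cover the greedy, UCB and Thompson sampling rules, fitted with an intercept and started with a constant number of random rounds. When the $K$ arms are drawn from an elliptical distribution, the regret is sublinear with high probability, and its order is set by an explicit ratio $\rho$ of two average slopes. It is polylogarithmic if $\rho\ge1/2$ and of exact order $T^{1-2\rho}$ otherwise. For Gaussian arms, the supremum of the regret exponent over all pairs of true and fitted links is exactly $1-2/K$, and a linear fit has polylogarithmic regret for every true link if and only if $K\le3$. We then show that polynomially weighting the observations restores logarithmic regret for all links and all log-concave elliptical distributions, with no knowledge of either. Finally, for every non-elliptical distribution, an arbitrarily small error in the link can rule out sublinear regret.

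## 1 Introduction

A generalized linear bandit (GLB) models the mean reward of an arm as a known increasing function of a linear score (Filippi et al., 2010; Li et al., 2017). Since this link is seldom known, Kang et al. (2026) introduced the single index bandit (SIB), in which the link is unknown and each round offers $K$ arms drawn i.i.d. from a known density. For increasing links, their algorithm ESTOR uses the score function of that density to obtain regret $\tilde O(\sqrt T)$. Their motivation is that GLB algorithms can fail under a wrong link, and their simulations with Gaussian arms show a clear loss.

We ask how large this loss is. Earlier work suggests two opposite answers. Misspecified linear bandits have linear regret in the worst case (Ghosh et al., 2017). Offline regression with a wrong link, however, recovers the true direction at the parametric rate if the covariates are Gaussian or elliptical (Brillinger, 1982; Li & Duan, 1989).

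Neither answer is correct for SIBs. The estimate decides which arms are sampled, and under a wrong link those arms bias the next estimate. We show that data collected with a small directional error $u$ produce a fit with error $(1-\rho)u$, for an explicit $\rho>0$. Old errors therefore fade like $t^{-\rho}$, which can be slower than the noise. Our contributions are as follows.

- We find the exact order of the regret for elliptical arms. It is polylogarithmic when $\rho\ge1/2$. When $\rho<1/2$, the ratio $R_T/T^{1-2\rho}$ has a positive random limit.
- We prove $\rho>1/K$ for all links and all log-concave elliptical arms, and show that this is sharp for Gaussian arms. The worst-case exponent is thus $1-2/K$.
- For a linear fit and Gaussian arms, the worst-case exponent is $(1-2\operatorname{Var}Z)_+$, where $Z$ is the maximum of $K$ standard normals. It is positive exactly when $K\ge4$.
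- Giving observation $t$ a weight of order $t^{K/2-1}$ yields regret $\Theta(\log T)$ for the greedy rule, whatever the links. On each fixed log-concave elliptical instance this improves the $\tilde O(\sqrt T)$ guarantee of ESTOR, without using the density.
- We show that ellipticity is necessary for sublinear regret under all links.

Appendix A discusses related work and the origins of the tools we use.

## 2 Preliminaries

Let $d,K\ge2$. At round $t$ the agent sees a set $\mathcal X_t$ of $K$ vectors in $\mathbb R^d$, drawn i.i.d. from $\mathcal D$ independently of the past. It chooses $x_t\in\mathcal X_t$ and observes $y_t=f(x_t^\top\theta_*)+\eta_t$, where $\theta_*\ne0$. With $x_{t,*}=\arg\max_{x\in\mathcal X_t}x^\top\theta_*$, the regret is
$$R_T=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=f(x_{t,*}^\top\theta_*)-f(x_t^\top\theta_*).$$
The agent fits a *working link* $g$, which may differ from $f$.

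**Definition 2.1.** A function $\phi:\mathbb R\to\mathbb R$ is *moderate* if, for every $c>0$ and $X\sim\mathcal D$, the variable $\operatorname{ess\,sup}_{|z|\le c(1+\|X\|)}|\phi(z)|$ has finite moments of all orders.

**Assumption 2.2.**

1. $\mathcal D$ has a bounded density and finite moments of all orders.
2. $f$ is strictly increasing, $g'>0$, and $f(\mathbb R)\subseteq g(\mathbb R)$. The derivatives $f',g'$ are locally Lipschitz, and $f'',g''$ are moderate.
3. Given everything up to and including the choice of $x_t$, the noise $\eta_t$ has mean zero and variance $\sigma^2(z)$, where $z=x_t^\top\theta_*$ and $\sigma^2(\cdot)$ is continuous and positive. Its conditional fourth moment is bounded by a moderate function of $z$.

**Assumption 2.3.** $\mathcal D$ is elliptical, that is, an invertible affine image of a distribution invariant under all orthogonal maps.

Assumption 2.2 is in force throughout. With Gaussian arms it covers the linear, logistic and Poisson models. It does not require $f$ and $g$ to be close. Assumption 2.3 is shown to be necessary in Section 3.5.

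An affine change of the features affects our algorithm only through its ridge matrix, which is arbitrary. In the analysis we therefore take $\mathcal D$ to have mean zero and identity covariance. After an affine change of the argument of $f$, we also take $\theta_*=e$ to be a unit vector. Write $\Pi=I-ee^\top$.

Let $X_*=Ze+W$ be the best of $K$ arms, where $W=\Pi X_*$. Let $U=e^\top X$ for a single arm $X\sim\mathcal D$.

**Definition 2.4.** Set $m(z)=\mathbb E[U\mid U\le z]$ and $\omega(z)=\mathbb E[\|W\|^2\mid Z=z]/(d-1)$. The *selection score* and the *average slope* of a function $\phi$ are
$$S(z)=z+(K-1)m(z),\qquad \mu(\phi)=\mathbb E[\omega(Z)\phi'(Z)].$$

For Gaussian arms $\omega\equiv1$, and $S$ is the score function of the greedy sampling density of Kang et al. (2026), taken along $e$. We use it only in the analysis.

## 3 Methods

### 3.1 The Misspecified Estimator

Write $\tilde x=(1,x)$. For $\nu\ge1$, the weighted average of a sequence $(c_s)$ is
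$$\langle c_s\rangle_t=t^{-\nu}\sum_{s=1}^t\big(s^\nu-(s-1)^\nu\big)c_s .$$
Given a positive definite matrix $\Lambda$, let $\hat\beta_t=(\hat a_t,\hat\theta_t)$ be the unique zero of
$$\Psi_t(\beta)=\big\langle(y_s-g(\beta^\top\tilde x_s))\tilde x_s\big\rangle_t-\Lambda\beta/t. \tag{1}$$
For $\nu=1$ this is the usual penalized quasi-likelihood estimator. Let $V_t=\Lambda+\sum_{s\le t}\tilde x_s\tilde x_s^\top$.

> **Algorithm 1: GLB algorithm with working link $g$**
>
> **Input:** $g,\nu,\Lambda$, an integer $n\ge1$, and a deterministic sequence $\alpha_t\ge0$ of at most polylogarithmic growth.
>
> 1. In rounds $1,\dots,n$, pull a uniformly random arm.
> 2. In each round $t+1>n$, pull an arm maximizing $\hat\beta_t^\top\tilde x+b_t(x)$, using one of these rules throughout:
>    - Greedy: $b_t(x)=0$, with $\alpha_t=0$.
>    - UCB: $b_t(x)=\alpha_t\|\tilde x\|_{V_t^{-1}}$.
>    - Thompson sampling (TS): $b_t(x)=\alpha_t\tilde x^\top V_t^{-1/2}\zeta_t$, with a fresh $\zeta_t\sim N(0,I)$.

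For $\nu=1$ these are the standard rules, including anytime versions of UCB-GLM (Li et al., 2017), LinUCB (Li et al., 2010) and LinTS (Agrawal & Goyal, 2013).

Under Assumption 2.3, the population fit on optimal arms has the form $\beta_*=(a_*,r_*e)$ with $r_*>0$ (Lemma B.1). The *fitted link* $g_*(z)=g(a_*+r_*z)$ and its residual $h=f-g_*$ are determined by
$$\mathbb E[h(Z)]=\mathbb E[Zh(Z)]=0. \tag{2}$$

**Definition 3.1.** The *slope ratio* is $\rho=\mu(f)/\mu(g_*)$.

This ratio is positive, and it equals one when the link is correct.

### 3.2 Regret under a Wrong Link

Let $\mathcal E=\{R_T/T\to0\}$ be the event of sublinear regret. We first show that a constant number of random rounds makes $\mathcal E$ likely.

**Theorem 3.2** (Upper bound). *Under Assumption 2.3, for all $\epsilon,\delta\in(0,1)$ there are constants $n_0,C$, independent of $n$ and $T$, with the following property. If $n\ge n_0$, then $\mathbb P(\mathcal E)\ge1-\delta$, and for each $T$, with probability at least $1-\delta$,*
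$$R_T\le C\,n\,T^{(1-2\nu\rho)_++\epsilon}.$$

The constants depend on the instance. For a known large horizon, the choice $n=\lceil\log T\rceil$ needs no such knowledge. The next theorem shows that the exponent is exact.

**Theorem 3.3** (Exact regret). *Under Assumption 2.3, for every $n\ge1$, the following hold almost surely on $\mathcal E$.*

1. *If $\nu\rho<1/2$, then $R_T/T^{1-2\nu\rho}$ converges to a finite, strictly positive random limit.*
2. *If $\nu\rho\ge1/2$, then $R_T=O\big(\log^3T+\sum_{t\le T}\alpha_t^2/t\big)$.*
3. *If $\nu\rho>1/2$ and the rule is greedy, then*
$$\frac{R_T}{\log T}\to\frac{\nu^2\kappa\Gamma}{2\nu\rho-1}>0,$$
*where*
$$\kappa=-\frac{K-1}{2}\,\mathbb E[m(Z)f'(Z)],\qquad \Gamma=\frac{(d-1)\,\mathbb E[\omega(Z)(\sigma^2(Z)+h(Z)^2)]}{\mu(g_*)^2}.$$

Off $\mathcal E$ the regret is not even sublinear. So in case 1, $\limsup_TR_T/T^{1-2\nu\rho}>0$ with probability one.

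**Proof sketch of Theorems 3.2 and 3.3.** The arm chosen greedily in a direction $v$ is distributed as a rotation of $X_*$. Expanding this rotation shows that the directional error approximately obeys
$$u_{t+1}=(1-\nu\rho/t)u_t+(\nu/t)\,\xi_{t+1}$$
with martingale noise $\xi_t$. The UCB and TS bonuses add no first-order drift, by symmetry. The regret per round is about $\kappa\|u_t\|^2$, which gives the threshold $\nu\rho=1/2$. Below it, $t^{\nu\rho}u_t$ converges, and the noise prevents the limit from being zero. Complete proofs are in Appendices B and C.

### 3.3 The Worst Case over Links

One might expect a sufficiently bad working link to make $\rho$ arbitrarily small. In fact the number of arms limits it.

**Theorem 3.4** (Range of the slope ratio).

1. *If $\mathcal D$ is elliptical and log-concave, then $1/K<\rho<K$ for all $f,g$.*
2. *If $\mathcal D$ is Gaussian, then $\inf_{f,g}\rho=1/K$.*
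3. *If $\mathcal D$ is Gaussian and $g(z)=z$, then $\inf_f\rho=\operatorname{Var}Z$, and the infimum is not attained.*

*Both infima are approached by smooth links whose derivatives are bounded and bounded away from zero.*

**Proof sketch of Theorem 3.4.** A Stein identity gives $\mu(\phi)=\operatorname{Cov}(\phi(Z),S(Z))$. Log-concavity puts the slope of $S$ between $1$ and $K$. For increasing $\phi$, the average slope is therefore between $1$ and $K$ times $\operatorname{Cov}(\phi(Z),Z)$. By (2), this last covariance is the same for $f$ and $g_*$. Appendix D has the complete proof.

**Corollary 3.5** (Price of a wrong link). *Let $\nu=1$ and let the arms be Gaussian. For each of the three rules, the supremum of the regret exponent $(1-2\rho)_+$ equals*
$$1-\frac2K\quad\text{over all }f,g,\qquad\qquad (1-2\operatorname{Var}Z)_+\quad\text{over all }f\text{ when }g(z)=z.$$
*The regret on $\mathcal E$ is polylogarithmic for all pairs of links if and only if $K=2$. With $g(z)=z$, it is polylogarithmic for all true links if and only if $K\le3$.*

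### 3.4 Improved Algorithm Agnostic to the Link and the Density

The weights multiply $\rho$ by $\nu$. Although $\rho$ is unknown, its lower bound $1/K$ is known to the agent.

**Corollary 3.6.** *Take $\nu=K/2$. For every log-concave elliptical $\mathcal D$ and all $f,g$, almost surely on $\mathcal E$, the greedy rule has regret $\Theta(\log T)$, and UCB and TS have polylogarithmic regret. For every $1\le\nu<K/2$, some pair of links gives polynomial regret with Gaussian arms.*

In particular, weighted linear regression with greedy selection has logarithmic regret on every such instance, with probability tending to one as $n$ grows.

### 3.5 Extension to Arbitrary Arm Distributions

**Theorem 3.7.** *Suppose $\mathcal D$ is not elliptical, and fix any working link $g$. There are a unit vector $e$ and a function $\phi\in C_c^\infty(\mathbb R)$ such that the following holds for all sufficiently small $\epsilon>0$. If $\theta_*=e$ and $f=g+\epsilon\phi$, then every version of Algorithm 1 has $\limsup_TR_T/T>0$ almost surely.*

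The proof is in Appendix E. Together with Theorem 3.2, this characterizes the arm distributions for which a wrong link never prevents sublinear regret.

## 4 Examples

We illustrate the results analytically, with Gaussian arms and $\nu=1$. Table 1 evaluates Corollary 3.5 using tabulated moments of normal order statistics (Teichroew, 1956).

*Table 1: Worst-case regret exponents.*

| $K$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\operatorname{Var}Z$ | 0.682 | 0.559 | 0.492 | 0.448 | 0.344 | 0.276 |
| Linear working link | 0 | 0 | 0.017 | 0.105 | 0.311 | 0.449 |
| Arbitrary working link | 0 | 1/3 | 1/2 | 3/5 | 4/5 | 9/10 |

At $K=20$, the value in the main simulations of Kang et al. (2026), a linear fit with an intercept thus has regret $o(\sqrt T)$ on $\mathcal E$ for every true link.

Poisson rewards already approach the worst case for a linear fit. Let $f(z)=\exp(cz)$ and $g(z)=z$. Tilting the law of $Z$ by $f$ gives $N(c,1)$ reweighted by an increasing function, so the tilted mean is at least $c$. For $c>\mathbb EZ$ it follows that
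$$\operatorname{Var}Z<\rho=\frac{c\,\mathbb E[f(Z)]\operatorname{Var}Z}{\operatorname{Cov}(f(Z),Z)}\le\frac{c}{c-\mathbb EZ}\operatorname{Var}Z.$$
For every $K\ge4$, a large enough $c$ therefore gives polynomial regret.

## 5 Conclusion

We determined the regret of standard GLB rules under a wrong increasing link. For elliptical arms its order is set by one slope ratio. For Gaussian arms the worst exponent is $1-2/K$, and weights depending only on $K$ remove the polynomial loss.

**Limitations and Future Work.** Our bounds concern a fixed instance as $T$ grows, so they do not improve minimax rates. We have not tracked how $n_0$ and $C$ depend on the instance. The bound $\rho>1/K$ uses the intercept, and we make no claim without one. We also do not know whether $\mathbb P(\mathcal E)=1$ for every $n$.

# Appendix

## A Related Work and Discussion

**Single Index Bandits.** Earlier work designs new algorithms for an unknown link. After Kang et al. (2026), Dey et al. (2026) obtained the rate $T^{2/3}$ for non-monotone links. Liu et al. (2026) treat low-rank parameters and also estimate an unknown product density, with regret $\tilde O(T^{2/3})$ for a parametric score family.

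The closest analysis is that of Arya & Ong (2026), who study two arms with a shared Gaussian context and separate index vectors. After a random start, their Stein-based update has logarithmic regret, provided a stability coefficient is positive and the step size is large enough relative to it. They compare it with a misspecified greedy rule numerically. In our model the analogous coefficient is $\rho$. We prove that it is always positive, find its sharp lower bound, and determine the regret when it is small.

**Misspecified Bandits.** Liu et al. (2023) prove sublinear regret when the error is small relative to each arm's gap. Banerjee & Gopalan (2023) prove $O(\sqrt T)$ regret for finite context sets, provided the fit selects optimal actions under every sampling distribution. Krishnamurthy et al. (2021) exhibit harmful feedback between a misspecified fit and its data, while Besbes & Zeevi (2015) show that such feedback can be benign in pricing. These works do not give link-dependent exponents. Logarithmic regret for correctly specified greedy rules was proved by Bastani et al. (2021).

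**Link Violation and Stochastic Approximation.** The alignment of the population fit with $e$ is an instance of the results of Brillinger (1982) and Li & Duan (1989). A change of rate when a restoring coefficient crosses $1/2$, and its repair by a larger step, are classical (Chung, 1954). The same transition occurs for least squares learning in economics (Marcet & Sargent, 1995). Our proof of a nonzero limit adapts ideas of Pemantle (1990) and Brandière & Duflo (1996), and the logarithmic constant comes from a quadratic strong law as in Pelletier (1998). We prove the versions we need.

## B Proof of Theorem 3.2

**Conventions.** Constants $c,C>0$ never depend on $n,t,T$. Let $\mathcal F_t$ be the history through round $t$, excluding $\zeta_t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. For an arm set $X_1,\dots,X_K$, put $N=1+\max_k\|X_k\|$. An *envelope* $\mathsf H$ is a nonnegative function of $N$ with all moments finite. A law is *axial* if it is invariant under all orthogonal maps fixing $e$.

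Let $P_v$ be the law of the arm maximizing $v^\top x$, and let $Q_t$ be the law of $x_t$ given $\mathcal F_{t-1}$. Both lie in the convex set $\mathcal Q$ of probability measures $Q\le K\mathcal D$. So does $\bar Q_t=\langle Q_s\rangle_t$, which satisfies
$$\bar Q_{t+1}=(1-\gamma_t)\bar Q_t+\gamma_tQ_{t+1},\qquad \gamma_t=1-\Big(\frac t{t+1}\Big)^\nu=\frac\nu t+O(t^{-2}). \tag{3}$$
Finally, write
$$v_t=\hat\theta_t/\|\hat\theta_t\|,\qquad \Delta_t=\|v_t-e\|,\qquad \ell_t=\alpha_t/\sqrt t,\qquad p_t=\mathbb P(x_t\ne x_{t,*}\mid\mathcal F_{t-1}).$$

### B.1 Useful Lemmas

The first two lemmas do not use ellipticity. For $Q\in\mathcal Q$ define
$$\psi(\beta,Q)=\int\big(f(e^\top x)-g(\beta^\top\tilde x)\big)\tilde x\,dQ,\quad H(\beta,Q)=\int g'(\beta^\top\tilde x)\tilde x\tilde x^\top dQ,\quad V(Q)=\int\tilde x\tilde x^\top dQ.$$

**Lemma B.1.** *There are $B,c>0$ such that, for all $Q\in\mathcal Q$, the map $\psi(\cdot,Q)$ has a unique zero $\beta(Q)$, of norm at most $B-1$, and $H(\beta,Q),V(Q)\succeq cI$ for $\|\beta\|\le B$. If $Q$ is axial, then $\beta(Q)=(a,re)$ with $r>0$.*

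*Proof.* The set $\mathcal Q$ is weakly compact, and $\psi,H,V$ are jointly continuous by uniform integrability. The matrices are positive definite because $Q$ has a density. Hence $-\psi(\cdot,Q)$ is the gradient of a strictly convex function.

Fix a unit vector $b$. As $L\to\infty$, the integrand of $b^\top\psi(Lb,Q)$ decreases to $(f(e^\top x)-g(\pm\infty))\,b^\top\tilde x$, where the sign is that of $b^\top\tilde x$. This limit is negative almost everywhere, since $f$ takes values in the open interval $g(\mathbb R)$. So $b^\top\psi(Lb,Q)<0$ for large $L$. By compactness and monotonicity, one value $L=B-1$ works for all $(b,Q)$. The convex function then has its minimum inside the ball of that radius. Compactness also gives $c$.

If $Q$ is axial, uniqueness forces $\beta(Q)=(a,re)$. With $z=e^\top x$, the equation $\psi=0$ gives $\operatorname{Cov}_Q(g(a+rz),z)=\operatorname{Cov}_Q(f(z),z)>0$. Thus $r>0$. ∎

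We measure distances between laws by the seminorm
$$|Q-Q'|=\|V(Q)-V(Q')\|+\sup_{\|\beta\|\le B}\big(\|\psi(\beta,Q)-\psi(\beta,Q')\|+\|H(\beta,Q)-H(\beta,Q')\|\big).$$
Strong convexity gives $\|\beta(Q)-\beta(Q')\|\le C|Q-Q'|$. Note that $\beta_*=\beta(P_e)$, and set $D_t=|\bar Q_t-P_e|$.

**Lemma B.2.** *For $0<\lambda<1/2$ there is a random time $\tau_\lambda$, with $\sup_n\mathbb P(\tau_\lambda>t)\to0$, such that the following holds for $t\ge\tau_\lambda$ and $\|\beta\|\le B$. We have $V_t\succeq ctI$, and each of*
$$\Psi_t(\beta)-\psi(\beta,\bar Q_t),\quad \nabla\Psi_t(\beta)+H(\beta,\bar Q_t),\quad \frac1t\Big(V_t-\sum_{s\le t}V(Q_s)\Big),\quad \hat\beta_t-\beta(\bar Q_t)$$
*has norm at most $t^{-\lambda}$.*

*Proof.* Evaluate one of the integrands of $\psi,H,V$ at $x_s$, subtract its $Q_s$-mean, and sum over $s\le t$. Call this martingale $M_t(\beta)$. Its increments and their Lipschitz constants in $\beta$ are bounded by envelopes. Burkholder's inequality on a $2^{-j}$-net of the ball gives, for each $p\ge2$,
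$$\mathbb E\max_{t\le2^j}\sup_{\|\beta\|\le B}\|M_t(\beta)\|\le C_p\,2^{j/2+j(d+1)/p}.$$
Here the error from the net has bounded expectation. Doob's inequality gives the same bound for $\sum_{s\le t}\eta_s\tilde x_s$.

Fix $\lambda<\lambda'<1/2$, take $p$ large and sum over $j$. All these martingales are then bounded by $\mathsf C\,t^{1-\lambda'}$ for all $t$, where $\mathbb E\mathsf C\le C$. The weights in $\langle\cdot\rangle_t$ are nondecreasing, so summation by parts gives
$$\|\langle c_s\rangle_t\|\le\frac{2\nu}t\max_{s\le t}\Big\|\sum_{i\le s}c_i\Big\|.$$
Hence the first three quantities are at most $C(1+\mathsf C)t^{-\lambda'}$.

On the sphere of radius $r\le1$ about $\beta(\bar Q_t)$ we have $(\beta-\beta(\bar Q_t))^\top\psi(\beta,\bar Q_t)\le-cr^2$. So $\hat\beta_t$ lies inside this sphere once the first quantity is uniformly below $cr$. The lemma follows by taking for $\tau_\lambda$ a large constant times a large power of $1+\mathsf C$. ∎

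For the rest of Appendix B, Assumption 2.3 holds, so $\mathcal D$ is invariant under orthogonal maps. By Lemma B.1 and continuity, the slopes $r$ of the mixtures $Q^\vartheta=\vartheta\mathcal D+(1-\vartheta)P_e$, $\vartheta\in[0,1]$, have a positive minimum. Call it $2r_0$.

**Lemma B.3** (Stein identity). *If $\phi$ is locally Lipschitz with moderate derivative, then*
$$\mu(\phi)=\mathbb E[S(Z)\phi(Z)]=\operatorname{Cov}(\phi(Z),S(Z)).$$
*Moreover, $\mu(f)$, $\mu(g_*)$ and $\kappa$ are positive.*

*Proof.* Let $U$ have density $p_U$ and distribution function $F$. Then $Z$ has density $q=Kp_UF^{K-1}$. Let $U'=w^\top X$ for a unit vector $w\perp e$. Selection of $X_*$ depends only on the indices $e^\top X_k$, so $\omega(z)=\mathbb E[U'^2\mid U=z]$.

For $\phi\in C_c^\infty$, the expectation $\mathbb E[\phi(U)U']$ is unchanged when $(U,U')$ is rotated. Differentiating in the angle gives $\mathbb E[\phi'(U)U'^2]=\mathbb E[U\phi(U)]$. Thus $(\omega p_U)'=-zp_U$ as distributions. Since $\omega p_U$ is integrable,
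$$\omega(z)p_U(z)=-\int_{-\infty}^zu\,p_U(u)\,du=-F(z)m(z)\quad\text{a.e.}$$
Consequently $\omega q$ has an absolutely continuous version, and $(\omega q)'=-Sq$.

The variable $S(Z)=\mathbb E[\sum_ke^\top X_k\mid Z]$ has all moments. For $\phi$ as in the lemma, $\omega q\phi$ and its derivative are therefore integrable, so the derivative has integral zero. This proves the first equality. Taking $\phi=1$ gives $\mathbb ES(Z)=0$ and the second.

Finally, $m\le0$ everywhere, and the last display shows that $\omega q>0$ and $m<0$ almost everywhere near zero. Strict monotonicity of the links gives the three positivity claims. ∎

**Lemma B.4** (Near ties). *Let $G(x)=v^\top x+b(x)$, where $\|v\|=1$ and $b$ is $\frac12$-Lipschitz. Let $\mathcal T_\iota$ be the event that $|G(X_k)-G(X_l)|\le\iota N$ for some $k\ne l$. For every envelope, $\mathbb E[\mathsf H1_{\mathcal T_\iota}]\le C\iota^{3/4}$. If $b=0$, the bound improves to $C\iota$.*

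*Proof.* We may assume $\iota\le1$. The function $G$ increases at rate at least $1/2$ along $v$. So for each $z$, the set $\{\|x\|\le L:|G(x)-z|\le\iota L\}$ has volume at most $C\iota L^d$. Taking $L=\iota^{-1/(8d)}$ gives
$$\mathbb P(\mathcal T_\iota)\le C\iota L^d+\mathbb P(N>L)\le C\iota^{7/8}.$$
Hölder's inequality proves the first claim.

For $b=0$, apply one independent uniform rotation to all the arms. This preserves their joint law and $N$. Averaging over the rotation bounds the expectation by $C\iota\,\mathbb E[\mathsf HN/\|X_1-X_2\|]$. This is at most $C\iota$ by Hölder's inequality, because a bounded density in dimension $d\ge2$ gives $\mathbb E\|X_1-X_2\|^{-3/2}<\infty$. ∎

The feedback of the data on the fitted direction is measured by
$$Y(Q)=\mu(g_*)^{-1}\int h(e^\top x)\,\Pi x\,dQ.$$
Up to scale, this is the component of $\psi(\beta_*,Q)$ in $\{0\}\times e^\perp$. Hence $Y(P_e)=0$ and $\|Y(Q)-Y(Q')\|\le C|Q-Q'|$.

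For a unit vector $v$, let $O_v$ be the planar rotation taking $e$ to $v$. Let $\mathcal R(v)$ be the expected regret of maximizing $v^\top x$ for one round.

**Lemma B.5** (Rotation). *If $X'=Z'e+W'$, with $W'\perp e$, has an axial law in $\mathcal Q$, then uniformly in that law,*
$$\mathbb E\big[h(e^\top O_vX')\,\Pi O_vX'\big]=\mathbb E\Big[Z'h(Z')-h'(Z')\frac{\|W'\|^2}{d-1}\Big]\Pi v+O(\|v-e\|^2). \tag{4}$$
*Furthermore,*
$$Y(P_v)=(1-\rho)\Pi v+O(\|v-e\|^2),\qquad \mathcal R(v)=(\kappa+o(1))\|v-e\|^2\ \text{ as }v\to e. \tag{5}$$

*Proof.* Write $v=e\cos\varphi+w\sin\varphi$ with a unit vector $w\perp e$, and put $u=\Pi v$. Then $O_v=I+ue^\top-eu^\top+O(\|v-e\|^2)$. To first order, $e^\top O_vX'=Z'-u^\top W'$ and $\Pi O_vX'=W'+Z'u$.

Expand $h$, bounding the remainder by $\mathsf H\|v-e\|^2$. By axial symmetry, $\mathbb E[W'\mid Z']=0$ and $\mathbb E[W'W'^\top\mid Z']$ is a multiple of $\Pi$. This gives (4).

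The vector $O_vX_*$ has law $P_v$. For $X'=X_*$, equation (2) shows that the coefficient in (4) is $-\mu(h)=(1-\rho)\mu(g_*)$. This proves the first part of (5).

Next, $\mathcal R(v)=\mathbb E[f(Z)-f(Z\cos\varphi-w^\top W\sin\varphi)]$. The function $f$ has a second-order expansion at almost every point. Dominated convergence gives
$$\mathcal R(v)=\tfrac12\varphi^2\,\mathbb E[Zf'(Z)-\omega(Z)f''(Z)]+o(\varphi^2).$$
By Lemma B.3 with $\phi=f'$, the expectation equals $\mathbb E[(Z-S(Z))f'(Z)]=2\kappa$. ∎

The next three lemmas hold path by path.

**Lemma B.6** (One round). *If $t\ge\max(n,\tau_\lambda)$ and $\|\hat\theta_t\|\ge r_0$, then*
$$|Q_{t+1}-P_{v_t}|\le C\ell_t,\qquad p_{t+1}+|Q_{t+1}-P_e|\le C(\Delta_t+\ell_t),$$
$$|\mathbb E_t\mathrm{reg}_{t+1}-\mathcal R(v_t)|\le C\ell_t(\Delta_t+\ell_t),\qquad \mathbb E_t\mathrm{reg}_{t+1}^2\le C(\Delta_t+\ell_t)^2.$$

*Proof.* For TS, condition on $\zeta_t$, replace $\ell_t$ by $\ell_t\|\zeta_t\|$ below, and integrate at the end.

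Since $V_t\succeq ctI$, the chosen arm maximizes $v_t^\top x$ plus a perturbation of size at most $C\ell_tN$. It differs from the greedy arm only at a near tie, so Lemma B.4 with $b=0$ gives the first bound. The same score is $e^\top x$ plus a perturbation of size at most $C(\Delta_t+\ell_t)N$, which gives the second.

This also shows that the chosen and greedy arms both have regret at most $\mathsf H(\Delta_t+\ell_t)$. The fourth bound follows at once. The third follows by restricting to the event that the two arms differ and applying Lemma B.4. ∎

**Lemma B.7** (Linearization). *Let $\hat Y_t=\mu(g_*)^{-1}\langle(y_s-g_*(e^\top x_s))\Pi x_s\rangle_t$. If $t\ge\tau_\lambda$ and $\iota=D_t+t^{-\lambda}$ is small enough, then $\|\hat\theta_t\|\ge r_0$, $\Delta_t\le2\|\Pi v_t\|\le C\iota$, and*
$$\Pi v_t=\hat Y_t+O(\iota^2),\qquad \hat Y_t=Y(\bar Q_t)+O(t^{-\lambda}).$$

*Proof.* Lemma B.2 gives the last relation and $\|\hat\beta_t-\beta_*\|\le C\iota$. The latter implies the claims about $\|\hat\theta_t\|$ and $\Delta_t$.

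On the segment from $\beta_*$ to $\hat\beta_t$, we have $-\nabla\Psi_t=H(\beta_*,P_e)+O(\iota)$. Therefore
$$H(\beta_*,P_e)(\hat\beta_t-\beta_*)=\Psi_t(\beta_*)+O(\iota^2).$$
By axial symmetry, the symmetric matrix on the left acts on $\{0\}\times e^\perp$ as the scalar $\mu(g_*)/r_*$. Projecting on this subspace gives $\Pi\hat\theta_t=r_*\hat Y_t+O(\iota^2)$, since the penalty is $O(1/t)$. Divide by $\|\hat\theta_t\|=r_*+O(\iota)$. ∎

**Lemma B.8** (Local stability). *Let $0<\lambda<\min(\nu\rho,1/2)$. There are constants $c_1,t_1,C$ such that, if $t_0\ge\max(n,\tau_\lambda,t_1)$ and $D_{t_0}\le c_1$, then for all $t\ge t_0$,*
$$\|\hat\theta_t\|\ge r_0,\qquad D_t+\Delta_t\le C(t_0/t)^\lambda.$$

*Proof.* Write $Y_t=Y(\bar Q_t)$. For large $t$ we have $\ell_t\le t^{-\lambda}$ and $\rho\gamma_t<1$. While $D_t$ is small, (3), (5) and Lemmas B.6 and B.7 give
$$\|Y_{t+1}\|\le(1-\rho\gamma_t)\|Y_t\|+C\gamma_t(D_t^2+t^{-\lambda}),$$
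$$D_{t+1}\le(1-\gamma_t)D_t+C_1\gamma_t\|Y_t\|+C\gamma_t(D_t^2+t^{-\lambda}).$$
Choose $c_2>0$ with $\nu\min(\rho-c_2C_1,1)>\lambda$. The quantity $\mathcal L_t=\|Y_t\|+c_2D_t$ is comparable to $D_t$. For some $c_3>0$ it satisfies
$$\mathcal L_{t+1}\le\Big(1-\frac{\lambda+2c_3}t\Big)\mathcal L_t+\frac{C_2}t(\mathcal L_t^2+t^{-\lambda}).$$
Choose $c_4\le c_3/C_2$ so small that $\mathcal L_t\le c_4$ ensures the smallness used above. Enlarge $t_1$ so that $C_2t_1^{-\lambda}\le c_3c_4$, and choose $c_1$ so that $\mathcal L_{t_0}\le c_4$. If $\mathcal L_t\le c_4(t_0/t)^\lambda$, then
$$\mathcal L_{t+1}\le(1-\lambda/t)\,c_4(t_0/t)^\lambda\le c_4\big(t_0/(t+1)\big)^\lambda.$$
Induction and Lemma B.7 finish the proof. ∎

### B.2 Proof of Theorem 3.2

Choose $\lambda$ as in Lemma B.8 with $1-2\lambda\le(1-2\nu\rho)_++\epsilon$. We work on the event $\{\tau_\lambda\le n\}$, which has probability at least $1-\delta/2$ for large $n$.

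We first show that the algorithm reaches the region covered by Lemma B.8. For $t\ge n$, let $Q_t^\circ=Q^\vartheta$ with $\vartheta=(n/t)^\nu$. This sequence starts at $\bar Q_n=\mathcal D$ and obeys (3) with $P_e$ in place of $Q_{t+1}$. Put $D_t'=|\bar Q_t-Q_t^\circ|+n^{-\lambda}$.

The slope of $\beta(Q_t^\circ)$ is $re$ with $r\ge2r_0$. So while $D_t'$ is small, Lemma B.2 gives $\|\hat\theta_t\|\ge r_0$ and $\Delta_t\le CD_t'$. Lemma B.6 then gives $D_{t+1}'\le(1+C/t)D_t'$, and hence $D_t'\le n^{-\lambda}(t/n)^C$.

Fix an integer $L$ with $L^{-\nu}|\mathcal D-P_e|\le c_1/2$. For large $n$, the bound on $D_t'$ remains small up to $t_0=Ln$, and $D_{t_0}\le c_1$.

Lemmas B.5, B.6 and B.8 now give $\mathbb E_t\mathrm{reg}_{t+1}\le C(n/t)^{2\lambda}$ for $t\ge t_0$. In every round the conditional expected regret is at most $C$. Therefore
$$\sum_{t<T}\mathbb E_t\mathrm{reg}_{t+1}\le A:=CnT^{1-2\lambda}.$$
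By the martingale strong law, $R_T$ differs from this sum by $o(T)$. So $\mathcal E$ occurs almost surely on our event.

For fixed $T$, stop before the first round that would make the sum exceed $A$. The stopped regret has expectation at most $A$, and it equals $R_T$ on our event. Markov's inequality gives $R_T\le2A/\delta$ with probability at least $1-\delta$. ∎

## C Proof of Theorem 3.3

### C.1 Useful Lemmas

**Lemma C.1.** *Almost surely on $\mathcal E$, we have $t^{-1}\sum_{s\le t}p_s\to0$ and $D_t\to0$. This does not require ellipticity.*

*Proof.* The gaps between the two largest mean rewards in each round are i.i.d. and positive. The number of wrong choices up to $T$ is at most $R_T/\iota$ plus the number of gaps below $\iota$. Letting $T\to\infty$ and then $\iota\to0$ shows that it is $o(T)$ on $\mathcal E$. The martingale strong law gives the first claim.

By Cauchy–Schwarz, $|Q_s-P_e|\le C\sqrt{p_s}$. Hence $D_t\le C\nu t^{-1}\sum_{s\le t}\sqrt{p_s}\to0$. ∎

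The next lemma shows that exploration adds no first-order drift.

**Lemma C.2.** *In the setting of Lemma B.6, suppose that $\Delta_t$, $\ell_t$ and $\|V_t/t-V(P_e)\|$ are at most a sufficiently small $\iota$. Then*
$$Y(Q_{t+1})=(1-\rho)\Pi v_t+O(\iota^{3/2}).$$

*Proof.* For the greedy rule this is (5).

For TS, $Q_{t+1}$ is a mixture of laws $P_v$, where $v$ normalizes $\hat\theta_t$ plus a centered Gaussian vector of size $O(\iota)$. Expanding the normalization gives $\mathbb E_tv=v_t+O(\iota^2)$ and $\mathbb E_t\|v-e\|^2=O(\iota^2)$. Now average (5).

For UCB, put $\ell=\ell_t/\|\hat\theta_t\|$ and
$$G(x)=e^\top x+\ell\,\|\tilde x\|_{V(P_e)^{-1}}.$$
The algorithm maximizes $v_t^\top x+\ell\|\tilde x\|_{(V_t/t)^{-1}}$. On the arm set, this differs from $G(O_{v_t}^\top x)$ by at most $C\iota^2N$. By Lemma B.4, maximizing the latter score instead changes $Y$ by $O(\iota^{3/2})$.

The resulting arm is distributed as $O_{v_t}X'$, where $X'$ maximizes $G$. Orthogonal maps fixing $e$ preserve $G$, and ties have probability zero. So $X'$ is axial and (4) applies. By Lemma B.4 with $b=0$, the coefficient in (4) is within $O(\iota)$ of its value $(1-\rho)\mu(g_*)$ for $X_*$. ∎

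### C.2 Proof of Theorem 3.3

Write $O_*(t^{-\lambda})$ for a sequence that is $O(t^{-\lambda+\epsilon})$ for every $\epsilon>0$, with constants that may depend on the path. Lemmas C.1 and B.8 give $\Delta_t=O_*(t^{-\min(\nu\rho,1/2)})$ on $\mathcal E$. In particular, $\Delta_t=(1+o(1))\|\Pi v_t\|$.

**Step 1: A linear recursion.** Define martingale differences
$$\xi_{t+1}=\mu(g_*)^{-1}\big(y_{t+1}-g_*(e^\top x_{t+1})\big)\Pi x_{t+1}-Y(Q_{t+1}).$$
On the whole probability space,
$$\mathbb E_t\|\xi_{t+1}\|^2\ge c,\qquad \mathbb E_t\|\xi_{t+1}\|^4\le C. \tag{6}$$
The lower bound holds because the reward noise alone contributes at least $\mu(g_*)^{-2}\,\mathbb E\min_k\sigma^2(e^\top X_k)\|\Pi X_k\|^2>0$. On $\mathcal E$, Lemma B.6 gives $p_t\to0$, so $\mathbb E_t\|\xi_{t+1}\|^2\to\Gamma$.

Consider a path in $\mathcal E$ with $\Delta_t=O_*(t^{-\lambda})$, where $0<\lambda\le1/2$. Averaging the second bound of Lemma B.6 and using Lemma B.2 shows that $D_t$ and $V_t/t-V(P_e)$ are $O_*(t^{-\lambda})$. Lemmas B.7 and C.2 then give
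$$\Pi v_t=\hat Y_t+O_*(t^{-3\lambda/2}),\qquad \hat Y_{t+1}=(1-\rho\gamma_t)\hat Y_t+\gamma_t\big(\xi_{t+1}+O_*(t^{-3\lambda/2})\big). \tag{7}$$
Fix a deterministic $t_2\ge2$ from which $\rho\gamma_t<1$. On the whole space define
$$\pi_t=\prod_{s=t_2}^{t-1}(1-\rho\gamma_s)\sim ct^{-\nu\rho},\qquad M_t=\sum_{s=t_2}^{t-1}\frac{\gamma_s}{\pi_{s+1}}\xi_{s+1},\qquad A_t=\frac{\hat Y_t}{\pi_t}.$$
On the paths considered, (7) becomes
$$A_{t+1}-A_t=M_{t+1}-M_t+O_*(t^{\nu\rho-1-3\lambda/2}). \tag{8}$$

Finally, let $\Sigma_T=\sum_{t<T}(\Delta_t+\ell_t)^2$. Here and below we omit the finitely many rounds in which Lemma B.6 does not apply. That lemma, (5) and the martingale strong law give, on $\mathcal E$,
$$R_T=\kappa\sum_{t<T}\Delta_t^2+O\Big(1+\sum_{t<T}\ell_t(\Delta_t+\ell_t)\Big)+o(\Sigma_T). \tag{9}$$

**Step 2: The case $\nu\rho<1/2$.** By (6), $M_t$ is bounded in $L^2$ and converges to some $M_\infty$. Doob's inequality at dyadic times and Borel–Cantelli give $M_\infty-M_t=O_*(t^{\nu\rho-1/2})$.

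Apply (8) with $\lambda=\nu\rho$. The errors are summable, so $A_t$ has a finite limit $A_\infty$ on $\mathcal E$. By (7), $t^{\nu\rho}\Delta_t\to c\|A_\infty\|$. By (9), $R_T/T^{1-2\nu\rho}$ converges to a positive constant times $\|A_\infty\|^2$.

It remains to prove that $\mathcal Z=\mathcal E\cap\{A_\infty=0\}$ has probability zero. On $\mathcal Z$, suppose $\Delta_t=O_*(t^{-\lambda})$ with $\nu\rho\le\lambda\le1/2$. Summing (8) from $t$ to infinity gives
$$A_t+M_\infty-M_t=O_*(t^{\nu\rho-3\lambda/2}). \tag{10}$$
Together with (7), this improves $\lambda$ to $\min(3\lambda/2,1/2)$. After finitely many repetitions we reach $\lambda=1/2$. Then (10) shows that
$$\Xi_t:=t^{1/2-\nu\rho}(A_t+M_\infty-M_t)\to0\quad\text{on }\mathcal Z.$$

On the other hand, put $a_t=t^{1/2-\nu\rho}\|A_t\|$. By (6) and Burkholder's inequality, on the whole space,
$$\mathbb E_t\|\Xi_t\|^2\ge a_t^2+c,\qquad \mathbb E_t\|\Xi_t\|^4\le8a_t^4+C.$$
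By the Paley–Zygmund inequality, the event $\mathcal B_t=\{\|\Xi_t\|^2\ge c/2\}$ has conditional probability at least some $c'>0$. Since $\mathbb P(\mathcal Z\mid\mathcal F_t)\to1_{\mathcal Z}$ in $L^1$,
$$\mathbb P(\mathcal B_t\cap\mathcal Z)=\mathbb E\big[1_{\mathcal B_t}\mathbb P(\mathcal Z\mid\mathcal F_t)\big]+o(1)\ge c'\,\mathbb P(\mathcal Z)+o(1).$$
The left side tends to zero, so $\mathbb P(\mathcal Z)=0$. This proves part 1.

**Step 3: The case $\nu\rho\ge1/2$.** Put $\check Y_t=\pi_tM_t$. Equations (7) and (8) with $\lambda=1/2$ give
$$\Pi v_t=\check Y_t+O(t^{-\nu\rho})+O_*(t^{-3/4}). \tag{11}$$
By (6), $\mathbb E\|\check Y_t\|^2\le C(\log t)/t$. Hence $\sum_t\|\check Y_t\|^2/\log^3t$ is almost surely finite, and $\sum_{t<T}\Delta_t^2=O(\log^3T)$. Part 2 follows from (9).

**Step 4: The constant for $\nu\rho>1/2$.** Burkholder's inequality now gives $\mathbb E\|\check Y_t\|^4\le Ct^{-2}$. Let $I_t=t\|\check Y_t\|^2$. Since $\check Y_{t+1}=(1-\rho\gamma_t)\check Y_t+\gamma_t\xi_{t+1}$, on $\mathcal E$ we have
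$$\mathbb E_tI_{t+1}-I_t=-(2\nu\rho-1+o(1))\|\check Y_t\|^2+\frac{\nu^2\Gamma+o(1)}t.$$
The differences $I_{t+1}-\mathbb E_tI_{t+1}$ have second moment $O(1/t)$. By martingale convergence and Kronecker's lemma, their sum up to $T$ is $o(\log T)$. Also $\mathbb E\sum_jI_{2^j}^2/j^2<\infty$, so $I_T=o(\log T)$ along $T=2^j$. Summing the last display gives
$$\frac1{\log T}\sum_{t<T}\|\check Y_t\|^2\to\frac{\nu^2\Gamma}{2\nu\rho-1}$$
along these times, and then along all times by monotonicity of the sum.

The errors in (11) are square summable, so the same limit holds with $\Delta_t^2$ in place of $\|\check Y_t\|^2$. Part 3 follows from (9) with $\ell_t=0$. ∎

## D Proof of Theorem 3.4 and Its Corollaries

### D.1 Proof of Theorem 3.4

For a nondecreasing $\phi$ with $\phi(Z)$ nonconstant, put
$$J(\phi)=\frac{\operatorname{Cov}(\phi(Z),S(Z))}{\operatorname{Cov}(\phi(Z),Z)}.$$
By (2), the denominators for $f$ and $g_*$ agree. Lemma B.3 therefore gives
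$$\rho=J(f)/J(g_*). \tag{12}$$

**Part 1.** Marginals and one-sided integrals of log-concave functions are log-concave (Prékopa, 1973). Thus $p_U$, $F$ and $\int_{-\infty}^zF$ are log-concave. It follows that
$$z-m(z)=\frac{1}{F(z)}\int_{-\infty}^zF(u)\,du$$
is nondecreasing. Also $m'=(p_U/F)(z-m)>0$ inside the support.

Hence $S(z)-z=(K-1)m(z)$ is strictly increasing, and $Kz-S(z)=(K-1)(z-m(z))$ is nondecreasing. Two nondecreasing functions of $Z$ have nonnegative covariance, which is positive if both are strictly increasing. So $1<J(\phi)\le K$ for strictly increasing $\phi$. Now apply (12).

**Part 2.** For Gaussian arms, $\omega=1$, $q'=-Sq$ and $m=-\Phi'/\Phi$, where $\Phi$ is the normal distribution function. Put $\bar q(z)=\int_z^\infty(u-\mathbb EZ)q(u)\,du>0$. Then
$$J(\phi)=\frac{\int\phi'q}{\int\phi'\bar q}.$$
By l'Hôpital's rule, $q/\bar q$ has the same limits as $S(z)/(z-\mathbb EZ)$. These are $1$ at $+\infty$ and $K$ at $-\infty$.

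Take $\phi'$ to be a smooth nonnegative bump. Placing it far to the right makes $J(\phi)$ arbitrarily close to $1$, and placing it far to the left makes $J(\phi)$ arbitrarily close to $K$. Adding a small positive multiple of $z$ changes $J$ as little as we wish and makes $\phi$ a bijection with derivative bounded away from zero.

Let $f$ be of the first kind and $\phi$ of the second. Choose $g=c+c'\phi$, with $c'>0$, so that $g(Z)$ and $f(Z)$ have the same mean and the same covariance with $Z$. Then $g_*=g$ by (2). So $\rho=J(f)/J(\phi)$ is arbitrarily close to $1/K$.

**Part 3.** If $g_*$ is affine, Lemma B.3 gives $J(g_*)=1/\operatorname{Var}Z$. Hence $\rho=J(f)\operatorname{Var}Z$. We have shown that $J(f)>1$ and $\inf_fJ(f)=1$. ∎

### D.2 Proof of Corollaries 3.5 and 3.6

Everything follows from Theorems 3.2–3.4 once we show that $\operatorname{Var}Z>1/2$ for $K\le3$ and $\operatorname{Var}Z<1/2$ for $K\ge4$. The classical values for $K=2,3,4$ (Godwin, 1949) are
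$$1-\frac1\pi>0.68,\qquad 1+\frac{\sqrt3}{2\pi}-\frac9{4\pi}>0.55,\qquad 1+\frac{\sqrt3}\pi-\frac{36}{\pi^3}\arctan^2\!\sqrt2<0.492.$$
It remains to check that the variance is nonincreasing in $K$.

The derivative of $\log(\Phi'/\Phi)$ is $-(z-m(z))$, which is nonincreasing by Part 1 above. So $\Phi'/\Phi$ is log-concave, and so is its upper tail integral $-\log\Phi$. The increasing function $-\log(-\log\Phi)$ is therefore convex, and its inverse $\Upsilon$ is concave.

Let $G,G'$ be independent standard Gumbel variables. Then $Z$ has the law of $\Upsilon(G+\log K)$, so
$$\operatorname{Var}Z=\tfrac12\,\mathbb E\big(\Upsilon(G+\log K)-\Upsilon(G'+\log K)\big)^2.$$
This is nonincreasing in $K$ because $\Upsilon$ is increasing and concave. ∎

## E Proof of Theorem 3.7

We begin with the argument of Eaton (1986). Suppose $\mathbb E[w^\top X\mid e^\top X]=0$ for all orthogonal unit vectors $e,w$. Then the characteristic function of $X$ has zero derivative along every sphere about the origin, so $\mathcal D$ is invariant under orthogonal maps. Since $\mathcal D$ is not elliptical, there must be such a pair for which $\chi(z)=\mathbb E[w^\top X\mid e^\top X=z]$ is not almost surely zero.

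Standardization gives $\mathbb E\chi(U)=\mathbb E[U\chi(U)]=0$. Thus $1,z,\chi$ are linearly independent under the law of $U$, and under the equivalent law of $Z$. We can therefore choose $\phi\in C_c^\infty$ with
$$\mathbb E\phi(Z)=\mathbb E[Z\phi(Z)]=0,\qquad \mathbb E[\chi(Z)\phi(Z)]=1.$$
For small $\epsilon$, the link $f=g+\epsilon\phi$ is strictly increasing and has the same range as $g$.

The slope $\theta_\infty$ of $\beta(P_e)$ is not a multiple of $e$. Otherwise $\beta(P_e)=(a,re)$, and the components of $\psi=0$ along the intercept and $e$ force $(a,r)=(0,1)$ by strict convexity. The component along $w$ is then $\epsilon\,\mathbb E[\phi(Z)\chi(Z)]=\epsilon\ne0$, a contradiction.

Consider the $K$-tuples of arms on which $e$ and $\theta_\infty$ have unique and different maximizers. This set is open, nonempty, and invariant under common translations and dilations. Restricting the arms to a small ball about a Lebesgue density point of the set where the density is positive shows that it has probability $p_\infty>0$.

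On $\mathcal E$, Lemmas C.1 and B.2 give $\hat\theta_t\to\theta_\infty$ and $V_t\succeq ctI$ for large $t$. The bonuses therefore vanish, and bounded convergence gives $p_t\to p_\infty>0$. This contradicts the first claim of Lemma C.1. Hence $\mathbb P(\mathcal E)=0$. ∎
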